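# Augmented Lagrangians with adaptive precision control for nonconvex programming with constant rank constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the method of multipliers for $C^2$ nonconvex problems with equality constraints on a polytope. Each auxiliary problem is treated by a warm-started descent method, such as gradient projection, until the projected gradient is at most $M$ times the feasibility error. We assume a constant rank condition, and that the feasibility error has no infeasible stationary point at or below its initial level. We prove that if $M$ and $\rho/M$ are large enough, a fixed penalty parameter $\rho$ suffices: the multipliers are bounded, all limit points are Kuhn-Tucker pairs, and accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ inner steps. No second order condition, proximal term or damping of the multipliers is needed. For analytic data the whole sequence converges.

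Inexactness is essential for this result. Consider a regular local minimizer, interior to the polytope and isolated among Kuhn-Tucker points, at which the kernel of the Kuhn-Tucker matrix is spanned by $(v,\zeta)\ne0$. For large $\rho$, it is unstable for every inner solver if $M<\|\zeta\|/\|v\|$, and asymptotically stable for sufficiently short gradient steps if $M>\|\zeta\|/\|v\|$.

AMS classification: Primary 90C30; Secondary 65K05, 90C26

Key words and phrases: Nonconvex programming, augmented Lagrangians, adaptive precision control, bounded penalty parameter, constant rank

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega=\{x\in X: c(x)=0\},\tag{1.1}$$

where $X\subset\mathbb R^p$ is a bounded polyhedron and $f:\mathbb R^p\to\mathbb R$, $c:\mathbb R^p\to\mathbb R^m$ are of class $C^2$. No convexity is assumed. Nonlinear inequalities can be included by means of bounded slack variables.

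The method of Hestenes [14] and Powell [21] alternates between minimization over $X$ of

$$L(x,\mu,\rho)=\ell(x,\mu)+\frac\rho2\|c(x)\|^2,\qquad \ell(x,\mu)=f(x)+\mu^Tc(x),$$

and the update $\mu\leftarrow\mu+\rho c(x)$. Let $N(x)$ be the normal cone of $X$ at $x$, and put

$$r(x,\mu)=\operatorname{dist}\big(0,\nabla_x\ell(x,\mu)+N(x)\big).$$

The function $r$ is lower semicontinuous, and $(x,\mu)$ is a Kuhn-Tucker pair if $r(x,\mu)=0$ and $c(x)=0$. The projected gradient of $L$ has norm $r(x,\mu+\rho c(x))$.

Dostál, Friedlander and Santos [9, 10], with a criterion close to that of Hager [13], stop the inner iterations when

$$r(x,\mu+\rho c(x))\le M\|c(x)\|.\tag{1.2}$$

For strictly convex quadratic programs, they proved that the iterates converge and the penalty parameter stays bounded, whatever the value of $M$. In that setting (1.2) is a way to save work.

For nonconvex problems, the classical proofs that the penalty parameter stays bounded use second order sufficient conditions [3, 5, 7, 12]. As recalled in [4], the global theory of the unmodified method assumes convexity or bounded multipliers. Results that avoid these hypotheses change the method. Growing penalties with damped multiplier steps give $O(\varepsilon^{-3})$ gradient evaluations, up to logarithms [16]. Proximal terms are used with Jacobians of full rank in [6, 22], and linearized auxiliary problems are used for equality constraints in [11, 17]. Zhang and Luo [23] obtain $O(\varepsilon^{-2})$ for polyhedral constraints by adding a smoothing sequence. According to the recent account in [15], this order is known for nonlinear constraints and a constant penalty under uniform linear independence, or with exact prox-linear subproblems under a local regularity condition.

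We show that the auxiliary problems and the multiplier update need no change. The rule (1.2) stabilizes the method by itself, provided that $M$ is *large*. The reason is that, as long as (1.2) fails, the slope of $L$ exceeds $M\|c\|$. An inner loop that builds up a feasibility error must therefore decrease $L$ by a multiple of $M\rho\|c\|^2$, whereas the update increases $L$ by exactly $\rho\|c\|^2$.

Let $J$ be the Jacobian of $c$ and $\eta$ the value of $\|c\|$ at the starting point. For a face $F$ of $X$, let $V_F$ be the subspace parallel to its affine hull $\operatorname{aff}F$. Sections 2 and 3 use two assumptions.

**(A1)** For each $\bar x\in\Omega$ and each face $F\ni\bar x$, the restriction of $J(x)$ to $V_F$ has constant rank for $x\in\operatorname{aff}F$ near $\bar x$.

**(A2)** Every stationary point of $\|c\|^2$ on $X$ with $\|c\|\le\eta$ is feasible.

Assumption (A1) follows from the relaxed constant rank condition of [20]. It covers both linear independence of the active constraints and arbitrary affine constraints, and it allows unbounded sets of Lagrange multipliers. Assumption (A2) holds if the starting point is feasible, or if $c$ is affine and $\Omega\ne\emptyset$.

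Section 2 describes the algorithm and proves the basic estimates. Section 3 derives boundedness of the penalty parameter, the complexity bound and convergence. Section 4 shows that a lower bound on $M$ is necessary, and determines it at regular minimizers whose Kuhn-Tucker matrix has a one-dimensional kernel. Section 5 contains conclusions.

We use the following conventions:

- $\|\cdot\|$ is the Euclidean norm, and $P_W$ is the Euclidean projection onto $W$.
- $C$ is a positive constant whose value may change from line to line.
- $\operatorname{osc}f=\max_Xf-\min_Xf$.

## 2 Algorithm for Nonconvex Constraints with Adaptive Precision Control

For fixed $\mu,\rho$ and inner iterates $z_0,z_1,\ldots\in X$, write

$$\nu_j=\mu+\rho c(z_j),\quad r_j=r(z_j,\nu_j),\quad u_j=\rho\|c(z_j)\|,$$

$$h_j=\|z_j-z_{j-1}\|,\quad \delta_j=L(z_{j-1},\mu,\rho)-L(z_j,\mu,\rho).$$

An inner solver is *admissible* if there are $\theta\in(0,1]$ and $\sigma>0$ such that, whenever $\rho\ge\max\{1,\|\mu\|\}$, its steps satisfy

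$$\delta_j\ge\theta r_jh_j,\qquad \delta_j\ge\sigma\big(h_j^2+r_j^2/\rho\big).\tag{2.1}$$

It has *short steps* if also $\delta_j\ge\sigma\rho h_j^2$. The first condition in (2.1) is a variant of the strong descent condition of [1].

**Algorithm 2.1.** Given an admissible solver, $x^{-1}\in X$, $\mu^0\in\mathbb R^m$, $M>0$, $\rho\ge\max\{1,\|\mu^0\|\}$ and $\beta>1$, set $\eta=\|c(x^{-1})\|$ and $k=0$.

*Step 1. {Inner loop.}* Apply the solver to $L(\cdot,\mu^k,\rho)$ from $z_0=x^{k-1}$. Stop at the first $j\ge1$ with

$$r_j\le M\|c(z_j)\|,\tag{2.2}$$

and set $x^k=z_j$, $\Delta_k=\delta_1+\dots+\delta_j$, $e_k=\rho\|c(x^k)\|^2$.

*Step 2. {Multiplier update.}*

$$\mu^{k+1}=\mu^k+\rho c(x^k).\tag{2.3}$$

*Step 3. {Test of the parameters.}* Check that $\|\mu^{k+1}\|\le\rho$ and, if $k\ge1$, that

$$4e_k\le e_{k-1}+\Delta_k.\tag{2.4}$$

If either test fails, restart. That is, replace $(M,\rho)$ by $(\beta M,\beta^2\rho)$, choose any $x^{-1}\in X$ with $\|c(x^{-1})\|\le\eta$, set $k=0$, and go to Step 1 with the original $\mu^0$.

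*Step 4.* Increase $k$ by one and go to Step 1.

The iterations between restarts form a *cycle*. A cycle is the classical method of multipliers with the stopping rule (1.2), and Step 3 only serves to find $M$ and $\rho$. Values of $L$ were used to control the penalty parameter by Dostál [8] in the convex case, and a Lyapunov test is used for this purpose in [6].

The first lemma shows that admissible solvers exist and that an infinite inner loop is harmless.

**Lemma 2.2.** *(i) For small $\tau>0$, the gradient projection method*

$$z_j=P_X\big(z_{j-1}-(\tau/\rho)\nabla_xL(z_{j-1},\mu,\rho)\big)$$

*is admissible and has short steps, with $\theta\to1$ as $\tau\to0$.*

*(ii) If the inner loop $k$ is infinite, each of its limit points forms a Kuhn-Tucker pair with $\mu^k$.*

*Proof:* (i) There is $\Lambda>0$ with $\|\nabla^2_{xx}L\|\le\Lambda\rho$ on $X$ whenever $\rho\ge\max\{1,\|\mu\|\}$. Taylor's formula and the optimality condition of the projection give

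$$\delta_j\ge(\rho/\tau)(1-\tau\Lambda/2)h_j^2,\qquad r_j\le(\rho/\tau)(1+\tau\Lambda)h_j.$$

For $\tau\le1/\Lambda$ the claim follows, with $\theta=(1-\tau\Lambda/2)/(1+\tau\Lambda)$.

(ii) Since $\sum\delta_j<\infty$, (2.1) gives $r_j\to0$. Since (2.2) fails, $\|c(z_j)\|<r_j/M\to0$. Now use the lower semicontinuity of $r$. □

The constant $\Lambda$ need not be known. Halving $\tau$ from a fixed initial value until $\delta_j\ge\rho h_j^2/(2\tau)$ also gives an admissible solver. In case (ii), we let $x^k$ be any limit point and put $\Delta_k=\sum\delta_j$. We then continue the outer sequences as constants, with $\Delta_i=0$ for $i>k$.

The following theorem is the basic result.

**Theorem 2.3.** *Assume (A1) and (A2). There are constants $\overline M,\gamma,R$, depending only on the problem and on $\theta,\sigma,\eta,\mu^0$, such that a cycle with*

$$M\ge\overline M,\qquad\rho\ge\gamma M$$

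*is never restarted and satisfies $\|\mu^k\|\le R$ for all $k$.*

We prepare the proof with three lemmas. The first collects all that we need from the assumptions.

**Lemma 2.4.** *Assume (A1) and (A2). There are $H\ge1$, $\eta_1>\eta$, $\eta_0>0$ and a finite family $\mathcal W$ of subspaces of $\mathbb R^m$ with the following properties. Let $z\in X$, $\mu\in\mathbb R^m$, $\rho>0$ and $\nu=\mu+\rho c(z)$. If $\|c(z)\|\le\eta_1$, then*

$$\rho\|c(z)\|\le H\big(r(z,\nu)+1+\|\mu\|\big).\tag{2.5}$$

*If $\|c(z)\|\le\eta_0$, then for every $z'\in X$*

$$\rho\|c(z)\|\le H\big(r(z,\nu)+r(z',\mu)+(1+\|\mu\|)\|z-z'\|\big),\tag{2.6}$$

*and for some $W\in\mathcal W$*

$$\operatorname{dist}(c(z),W)\le H\|c(z)\|^2,\qquad\|P_W\nu\|\le H\big(1+r(z,\nu)+\|c(z)\|\,\|\nu\|\big).\tag{2.7}$$

*Proof:* Fix $\bar x\in\Omega$ and a small open ball $B$ centered at $\bar x$. Every face that meets $B$ contains $\bar x$, and $N(z')\subset N(\bar x)$ for $z'\in X\cap B$. By (A1), for each such face $G$, the nonzero singular values of $J(y)|_{V_G}$ are bounded away from zero for $y\in\operatorname{aff}G$ near $\bar x$. Let $z\in X\cap B$, and let $F$ be the smallest face containing $z$. Then $N(z)\perp V_F$.

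Suppose $c(z)\ne0$. Let $y$ be a point of $\{y\in F:c(y)=c(z)\}$ nearest to $\bar x$, and let $G$ be the smallest face containing $y$. By the constant rank theorem, the level set of $c$ in $\operatorname{aff}G$ is a manifold near $y$, with tangent space $V_G\cap\ker J(y)$. The vector $y-\bar x\in V_G$ is orthogonal to this space, so $\|y-\bar x\|\le C\|J(y)(y-\bar x)\|$. Moreover,

$$c(z)=J(y)(y-\bar x)+O(\|y-\bar x\|^2).$$

For $B$ small, the vector $d=(y-\bar x)/\|c(z)\|\in V_F$ therefore satisfies

$$\|d\|\le C,\qquad c(z)^TJ(z)d\ge\tfrac12\|c(z)\|.\tag{2.8}$$

Let $z'\in X\cap B$. Choose $n\in N(z)$ and $n'\in N(z')$ so that $g=\nabla_x\ell(z,\nu)+n$ and $g'=\nabla_x\ell(z',\mu)+n'$ have norms $r(z,\nu)$ and $r(z',\mu)$. We have $n^Td=0$, and $n'^Td\le0$ because $n'\in N(\bar x)$. Hence

$$\rho\,c(z)^TJ(z)d\le d^T(g-g')+d^T\big(\nabla_x\ell(z',\mu)-\nabla_x\ell(z,\mu)\big).$$

With (2.8), this proves (2.6) for $z,z'\in X\cap B$.

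For (2.7), take $W=J(\bar x)V_F$. The constant rank theorem gives coordinates $(a,b)$ on $\operatorname{aff}F$, centered at $\bar x$, in which $c=\psi(a)$ for an immersion $\psi$. If $z$ has coordinates $(a,b)$, let $\bar z$ have coordinates $(0,b)$. Then

$$c(\bar z)=0,\qquad\|z-\bar z\|\le C\|c(z)\|,\qquad J(\bar z)V_F=\operatorname{range}\psi'(0)=W.$$

Taylor's formula at $\bar z$ gives the first inequality in (2.7). Each unit vector $w\in W$ equals $J(\bar z)d'$ for some $d'\in V_F$ with $\|d'\|\le C$. Thus

$$\nu^Tw=(g-\nabla f(z))^Td'+\nu^T(J(\bar z)-J(z))d',$$

which gives the second inequality.

Cover $\Omega$ by finitely many such balls. This determines $\mathcal W$. By (2.8), the lower semicontinuous function

$$\chi(z)=\operatorname{dist}(0,J(z)^Tc(z)+N(z))$$

satisfies $\|c(z)\|\le C\chi(z)$ on their union. By (A2) and compactness, the same inequality holds on $\{z\in X:\|c(z)\|\le\eta_1\}$ for some $\eta_1>\eta$ and a larger $C$. Since $\rho\chi(z)\le r(z,\nu)+\|\nabla_x\ell(z,\mu)\|$, we obtain (2.5).

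Finally, there are $\eta_0\in(0,\eta_1]$ and $b_0>0$ such that $z,z'$ lie in a common ball whenever $\|c(z)\|\le\eta_0$ and $\|z-z'\|\le b_0$. If $\|z-z'\|>b_0$, then (2.6) follows from (2.5) after enlarging $H$. □

By (2.6), a large value of $\rho\|c\|$ can only build up over a long distance. The next lemma turns this distance into a decrease of $L$.

**Lemma 2.5.** *Let $K=H(1+R)(1+\max_X\|J\|)$, where $R\ge0$, and suppose that*

$$\theta M\ge48K^2,\qquad\rho\ge\max\{8KM,\ 64K^2/\sigma\}.$$

*If $k\ge1$, $\|\mu^k\|\le R$ and $\|c(x^k)\|\le\eta_0$, then (2.4) holds.*

*Proof:* If the loop is infinite, then $e_k=0$. Otherwise let it end at $z_n=x^k$, and put $u=u_n$. Then $e_k=u^2/\rho$ and $e_{k-1}=u_0^2/\rho$, so we may assume $u>u_0/2$.

The stopping rule in loops $k$ and $k-1$ gives $Kr_n\le u/8$ and $Kr(z_0,\mu^k)\le u/4$. Hence (2.6) yields $\|z_n-z_0\|>u/(2K)$. Let $i$ be the last index with $\|z_n-z_i\|>u/(2K)$.

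For $i<j<n$ we have $r(z_j,\mu^k)\le r_j+\|J(z_j)\|u_j$, and (2.6) gives

$$u\le K\big(r_n+r_j+u_j+\|z_n-z_j\|\big)\le\tfrac58u+K(r_j+u_j).$$

Since (2.2) fails at $z_j$, we have $u_j<\rho r_j/M$. Also $r_j\le\rho r_j/(8M)$. It follows that

$$r_j\ge\frac{Mu}{3K\rho}\qquad(i<j<n).$$

Now $h_{i+1}+\dots+h_n>u/(2K)$. If $h_n\ge u/(4K)$, then $\Delta_k\ge\sigma u^2/(16K^2)\ge4e_k$. Otherwise

$$\Delta_k\ge\theta\sum_{i<j<n}r_jh_j\ge\frac{\theta Mu^2}{12K^2\rho}\ge4e_k.\qquad\square$$

Under (A1), approximate stationarity does not bound the multipliers. We bound them with a perturbed form of the theorem of Aharoni, Duchet and Wajnryb [2] and Meshulam [19] on successive projections. We include a proof.

**Lemma 2.6.** *For each finite family $\mathcal W$ of subspaces of $\mathbb R^m$ there is a constant $C_{\mathcal W}$ with the following property. If $W_i\in\mathcal W$ and $\|P_{W_i}\mu^{i+1}\|\le b$ for $0\le i\le k$, then*

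$$\|\mu^{k+1}\|\le\|\mu^0\|+\sum_{i=0}^k\operatorname{dist}(\mu^{i+1}-\mu^i,W_i)+C_{\mathcal W}\,b.$$

*Proof:* With $Q_i=I-P_{W_i}$,

$$\mu^{i+1}=Q_i\mu^i+Q_i(\mu^{i+1}-\mu^i)+P_{W_i}\mu^{i+1}.$$

By linearity, it suffices to bound the sequences $y^0=0$, $y^{i+1}=Q_iy^i+w_i$, where $w_i\in W_i$ and $\|w_i\|\le1$. Let $W=W_0+\dots+W_k$ and $T=Q_k\cdots Q_0$. We prove by induction on $d$ that there are constants $a_d\ge1$ and $b_d$ such that $\dim W\le d$ implies

$$\|P_Wy\|^2\le a_d(\|y\|^2-\|Ty\|^2)\ \text{ for all }y,\qquad\|y^{k+1}\|\le b_d.$$

The case $W=\{0\}$ is trivial.

Put $t^2=\|y\|^2-\|Ty\|^2$. Take the longest initial segment of the subspaces whose sum $W'$ differs from $W$. Let $T'$ be the corresponding product and $W''$ the next subspace, so that $W'+W''=W$. By induction $\|P_{W'}y\|\le Ct$, and hence $\|T'y-y\|\le2\|P_{W'}y\|\le Ct$. By Pythagoras' theorem $\|P_{W''}T'y\|\le t$, and so $\|P_{W''}y\|\le Ct$. There are only finitely many pairs $(W',W'')$, so $\|P_Wy\|\le Ct$. This is the first claim.

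For the second, cut the indices into consecutive shortest blocks whose subspaces sum to $W$, followed by a remainder with a smaller sum. Each block acts on $W$ as an affine map. Its linear part has norm at most $q=(1-1/a_d)^{1/2}$. Its constant part has norm at most $b_{d-1}+1$, by induction applied to the block without its last index. We can thus take $b_d=(b_{d-1}+1)/(1-q)+b_{d-1}$. □

We also record a consequence of the test (2.4). The values $L_k=L(x^{k-1},\mu^k,\rho)$ satisfy

$$L_{k+1}=L_k-\Delta_k+e_k.\tag{2.9}$$

If (2.4) holds for the indices $a,\dots,b$, summation gives

$$3\sum_{i=a}^be_i\le e_{a-1}+\sum_{i=a}^b\Delta_i,\qquad 2\sum_{i=a}^be_i\le e_{a-1}+L_a-L_{b+1}.\tag{2.10}$$

*Proof of Theorem 2.3:* Put

$$R=\|\mu^0\|+H(\operatorname{osc}f+1)+2HC_{\mathcal W}.$$

Define $K$ as in Lemma 2.5, and let $\overline M=48K^2/\theta$. Below, $o(1)$ denotes a quantity that tends to zero as $\gamma\to\infty$, uniformly in $k$ and over the cycles under consideration. Suppose that the cycle has reached iteration $k$, with $\|\mu^i\|\le R$ for $i\le k$.

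Since $L$ decreases in each inner loop, $\|c(x^i)\|^2\le\|c(x^{i-1})\|^2+o(1)$. In particular $\|c(x^0)\|\le\eta_1$. Whenever $\|c(x^i)\|\le\eta_1$, (2.2) and (2.5) give, for $\gamma\ge2H$,

$$\rho\|c(x^i)\|\le2H(1+R).\tag{2.11}$$

By induction on $i$, (2.11) holds for all $i\le k$. Consequently $\|c(x^i)\|$, $M\|c(x^i)\|$, $\|c(x^i)\|\,\|\mu^{i+1}\|$ and $e_i$ are $o(1)$, and $L_{i+1}=f(x^i)+o(1)$.

For large $\gamma$, Lemma 2.5 gives (2.4) for the indices $1,\dots,k$. Then (2.10) gives $\sum_{i=0}^ke_i\le\operatorname{osc}f+1$. By (2.7), there are $W_i\in\mathcal W$ with

$$\operatorname{dist}(\mu^{i+1}-\mu^i,W_i)\le He_i,\qquad\|P_{W_i}\mu^{i+1}\|\le2H.$$

Lemma 2.6 yields $\|\mu^{k+1}\|\le R\le\rho$. Both tests in Step 3 are passed, which completes the induction on $k$. □

## 3 Global Convergence

This section contains the nonconvex counterparts of the convergence theorems of [9]. They hold for any initial $M$ and $\rho$ allowed in Algorithm 2.1. By Theorem 2.3, they also hold without Step 3 if $M\ge\overline M$ and $\rho\ge\gamma M$.

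**Theorem 3.1.** *Under (A1) and (A2), Algorithm 2.1 has the following properties.*

*(i) There are finitely many restarts. In particular, the penalty parameters and the multipliers are bounded.*

*(ii) There is a constant $C$, depending on the problem, the solver and the initial data, such that for every $\varepsilon>0$ all but at most $C\varepsilon^{-2}$ of the inner iterates of the entire run satisfy*

$$r(z_j,\nu_j)\le\varepsilon,\qquad\|c(z_j)\|\le\varepsilon.$$

*(iii) In the last cycle, every limit point of $\{(x^k,\mu^k)\}$ is a Kuhn-Tucker pair.*

*Proof:* Each restart multiplies both $M$ and $\rho/M$ by $\beta$. Theorem 2.3 therefore bounds the number of restarts, and (i) follows.

In any cycle, $L(\cdot,\cdot,\rho)$ is bounded on $X\times\{\|\mu\|\le\rho\}$. By (2.9) and (2.10), the sum of $e_k+\Delta_k$ over the iterations that pass Step 3 is bounded. An iteration that fails adds a bounded amount.

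Every inner step has $r_j^2\le\rho\delta_j/\sigma$. It has $\|c(z_j)\|<r_j/M$ unless it ends a loop, in which case $\|c(z_j)\|^2=e_k/\rho$. Thus the sum of $r_j^2+\|c(z_j)\|^2$ over the entire run is bounded, which proves (ii). Statement (iii) follows from $e_k\to0$, (2.2), (2.3) and the lower semicontinuity of $r$. □

The next proof adapts the Łojasiewicz argument for descent methods [1] to values of $L$ that are not monotone.

**Theorem 3.2.** *Assume (A1) and (A2), and let $f$ and $c$ be real analytic. Then the inner iterates of the last cycle form a path of finite length, and $(x^k,\mu^k)$ converges to a Kuhn-Tucker pair.*

*Proof:* By (2.9) and the preceding proof, $L_k$ converges. Subtracting a constant from $f$, we may assume that the limit is zero.

The inequality of Łojasiewicz [18] states that an analytic function $\phi$ satisfies $|\phi|^\vartheta\le C\|\nabla\phi\|$ near each of its zeros, for some $\vartheta\in[1/2,1)$. Apply it to $L$ on $\operatorname{aff}F\times\mathbb R^m$, for each face $F$. By compactness, there is one $\vartheta$ such that

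$$|L(x,\mu,\rho)|^\vartheta\le C\big(r(x,\mu+\rho c(x))+\|c(x)\|\big)\tag{3.1}$$

whenever $x\in X$, $\|\mu\|\le\rho$ and $|L|$ is small.

Consider a sufficiently late inner step that does not end a loop, and put $t_j=L(z_j,\mu^k,\rho)$. Since (2.2) fails, $|t_j|^\vartheta\le Cr_j$. By (2.1),

$$h_j\le C\min\{\delta_j|t_j|^{-\vartheta},\delta_j^{1/2}\}\le\frac{C\delta_j}{(|t_j|+\delta_j)^\vartheta}\le C\int_{t_j}^{t_j+\delta_j}|t|^{-\vartheta}dt.\tag{3.2}$$

If some loop is infinite, this proves the theorem.

Otherwise put $a_k=\Delta_k+e_{k-1}$ and $S_k=\sum_{i\ge k}a_i$. We may assume that all $S_k$ are positive, since the iterates are constant once $S_k=0$. From $L_k=\sum_{i\ge k}(\Delta_i-e_i)$ and the first inequality in (2.10), we get

$$S_k\le2L_k+2e_{k-1}.\tag{3.3}$$

At $(x^{k-1},\mu^{k-1})$ the value of $L$ is $L_k-e_{k-1}$, and the right side of (3.1) is at most $Ce_{k-1}^{1/2}$. Hence, for large $k$,

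$$S_k^\vartheta\le Ca_k^{1/2}.\tag{3.4}$$

Both $\|\mu^k-\mu^{k-1}\|$ and the last step of loop $k$ are therefore at most $Ca_k^{1/2}\le Ca_kS_k^{-\vartheta}$. By (3.2), the other steps of the loop have total length at most

$$C\int_{L_k-\Delta_k}^{L_k}|t|^{-\vartheta}dt\le Ca_kS_k^{-\vartheta}.$$

Indeed, if $a_k\le S_k/4$, then (3.3) gives $L_k-\Delta_k\ge S_k/4$. If $a_k>S_k/4$, we bound the integral by $Ca_k^{1-\vartheta}$.

Finally, $a_kS_k^{-\vartheta}\le(S_k^{1-\vartheta}-S_{k+1}^{1-\vartheta})/(1-\vartheta)$. The primal and dual paths from iteration $k$ onward thus have length at most $CS_k^{1-\vartheta}$. □

**Corollary 3.3.** *Let $f$ be quadratic, possibly indefinite, let $c$ be affine, and let $\Omega\ne\emptyset$. From any starting point, Algorithm 2.1 keeps the penalty parameter bounded, and $(x^k,\mu^k)$ converges R-linearly in $k$ to a Kuhn-Tucker pair.*

*Proof:* Assumptions (A1) and (A2) hold automatically. Since $L$ is quadratic in $(x,\mu)$, (3.1) holds with $\vartheta=1/2$. Then (3.4) reads $S_k\le C(S_k-S_{k+1})$, so $S_k$ decreases geometrically. The distance to the limit is at most $CS_k^{1/2}$. □

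## 4 Precision Threshold and a Model Problem

We now ask how large $M$ has to be. In this section Step 3 is omitted, so $M$ and $\rho$ are fixed, and (A1) and (A2) are not needed.

Let $\widehat x\in\operatorname{int}X$ be a local minimizer of (1.1) that is isolated among Kuhn-Tucker points and is *regular*, meaning that $J(\widehat x)$ has full row rank. It is then a strict local minimizer. Let $\widehat\mu$ be its multiplier and $\widehat w=(\widehat x,\widehat\mu)$. Write $\nabla\ell=(\nabla_x\ell,c)$ for the full gradient of $\ell$, and let

$$A=\nabla^2\ell(\widehat w)=\begin{pmatrix}\nabla^2_{xx}\ell(\widehat w)&J(\widehat x)^T\\J(\widehat x)&0\end{pmatrix}$$

be the Kuhn-Tucker matrix. Every nonzero $(v,\zeta)\in\ker A$ has $v\ne0$. Let $M^-$ and $M^+$ be the minimum and maximum of $\|\zeta\|/\|v\|$ over these vectors. If $A$ is nonsingular, put $M^-=M^+=0$. Finally, write $w^k=(x^k,\mu^{k+1})$ for $k\ge-1$.

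**Theorem 4.1.** *Let $\widehat x$ be as above.*

*(i) Let the solver be admissible with short steps, and let $\theta M>M^+$. Then $\widehat w$ is asymptotically stable for every sufficiently large $\rho$. That is, if $w^{-1}$ is close enough to $\widehat w$, the sequence $w^k$ stays in any prescribed neighborhood of $\widehat w$ and converges to $\widehat w$.*

*(ii) Let $0\le M<M^-$. For every sufficiently large $\rho$, there are a neighborhood $\mathcal N$ of $\widehat w$ and points $w^{-1}$ arbitrarily close to $\widehat w$ from which every sequence satisfying (2.3) and $r(w^k)\le M\|c(x^k)\|$, $k\ge0$, leaves $\mathcal N$.*

If $\dim\ker A=1$, then $M^-=M^+$. Since gradient projection has $\theta$ arbitrarily close to one, this common value is the exact threshold.

If $M^+>0$, some kernel vector has $v^T\nabla^2_{xx}L\,v=0$ and $\nabla^2_{xx}L\,v=-J(\widehat x)^T\zeta\ne0$. Thus the limit in (i) is not a local minimizer of $L(\cdot,\widehat\mu,\rho)$ for any $\rho$.

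The proof uses two lemmas.

**Lemma 4.2.** *If $K>M^+$, there is $C$ such that, for $w=(z,\nu)$ and $w'=(z',\nu')$ near $\widehat w$,*

$$\|\nu-\nu'\|\le K\|z-z'\|+C\|\nabla\ell(w)-\nabla\ell(w')\|.\tag{4.1}$$

*If $0<K<M^-$, then similarly*

$$\|z-z'\|\le K^{-1}\|\nu-\nu'\|+C\|\nabla\ell(w)-\nabla\ell(w')\|.\tag{4.2}$$

*Proof:* We have $A(w-w')=\nabla\ell(w)-\nabla\ell(w')+o(\|w-w'\|)$ as $w,w'\to\widehat w$. Hence $w-w'$ lies within $C\|\nabla\ell(w)-\nabla\ell(w')\|+o(\|w-w'\|)$ of some $(v,\zeta)\in\ker A$. Use $M^-\|v\|\le\|\zeta\|\le M^+\|v\|$ and absorb the small term. □

The second lemma is a sharp form of Lemma 2.5. For a finite inner loop $z_0,\dots,z_n$ with multiplier $\mu$, put

$$V=\max\{u_0,\ \rho\,r(z_0,\mu)/M\},\qquad U=\max\{V,u_n\}.$$

By (2.2), $V=u_0$ in every loop after the first.

**Lemma 4.3.** *Under the assumptions of Theorem 4.1(i), there are $\alpha,b>0$ such that, for all large $\rho$, every finite inner loop that stays within distance $b$ of $\widehat x$ and has $U\le2$ satisfies*

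$$\ell(z_n,\nu_n)+2\alpha u_n^2/\rho\le\ell(z_0,\mu)+\alpha V^2/\rho.\tag{4.3}$$

*Proof:* Fix $K\in(M^+,\theta M)$ and define $\alpha$ by $\theta M/(2K)=1/2+3\alpha$. Let $\Delta=\sum\delta_j$. Since

$$\ell(z_n,\nu_n)-\ell(z_0,\mu)=-\Delta+(u_0^2+u_n^2)/(2\rho),$$

it suffices to prove

$$\rho\Delta\ge\tfrac12u_0^2+\frac{\theta M}{2K}u_n^2-\alpha U^2.\tag{4.4}$$

Suppose that (4.4) fails along a sequence of loops with $\rho\to\infty$ and $b\to0$. All asymptotic symbols refer to this sequence and are uniform in $j$. Then $U>0$ and $\Delta=O(U^2/\rho)$. Since the steps are short, $h_j=O(U/\rho)$.

Put $s_j=h_1+\dots+h_j$ and $\epsilon=(\log\rho)^{-1/2}$. Call $j\ge1$ *good* if $r_j\le\epsilon U$. The index $n$ is good, because $r_n\le MU/\rho$. By (2.1), the steps whose indices are not good have total length at most $\Delta/(\theta\epsilon U)=o(U)$.

We have $\|\nabla\ell\|=o(U)$ at $(z_0,\mu)$ and at each good $(z_j,\nu_j)$. For $j<n$ this uses $\|c(z_j)\|<r_j/M$. These pairs tend to $\widehat w$, since $J(\widehat x)$ has full rank. By (4.1), each good $j$ therefore satisfies

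$$u_n-K(s_n-s_j)-o(U)\le u_j\le Ks_j+o(U).\tag{4.5}$$

We split the loop into two parts. Let $i$ be the first index $j\ge1$ with

$$r_j(s_j+U/\rho)\le\epsilon U^2/\rho,\tag{4.6}$$

or $i=n$ if there is none. By (2.1) and $h_j=O(U/\rho)$,

$$\Delta\ge\frac{\theta\epsilon U^2}{\rho}\sum_{1\le j<i}\frac{h_j}{s_j+U/\rho}\ge\frac{\epsilon U^2}{C\rho}\log\Big(1+\frac{\rho s_{i-1}}U\Big).$$

The logarithm is thus $O(\sqrt{\log\rho})$, and eventually $s_i\le U\rho^{-3/4}$. As $r_n\le MU/\rho$, it follows that (4.6) holds at $i$ even if $i=n$. Hence $i$ is good, and $u_i=o(U)$ by (4.5). The decrease in the first part is

$$\begin{aligned}\sum_{j\le i}\delta_j&=\ell(z_0,\nu_i)-\ell(z_i,\nu_i)+\frac\rho2\|c(z_0)-c(z_i)\|^2\\&\ge-r_is_i-Cs_i^2+\frac{(u_0-u_i)^2}{2\rho}=\frac{u_0^2-o(U^2)}{2\rho}.\end{aligned}$$

By (4.5) at $j=i$, the second part has length $s_n-s_i\ge u_n/K-o(U)$. For good $j$ with $i<j<n$, the failure of (2.2) gives $\delta_j\ge\theta Mu_jh_j/\rho$. The remaining steps, including the last one, have total length $o(U)$. The left inequality in (4.5) now yields

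$$\sum_{j>i}\delta_j\ge\frac{\theta M}\rho\Big(\int_0^{u_n/K}(u_n-Kt)\,dt-o(U^2)\Big)=\frac{\theta M}{2K\rho}u_n^2-\frac{o(U^2)}\rho.$$

Adding the two parts gives (4.4), a contradiction. □

*Proof of Theorem 4.1:* Write $\widehat f=f(\widehat x)$.

(i) Let $B\subset\operatorname{int}X$ be the closed ball of radius $b$ about $\widehat x$. Decrease $b$ so that $\widehat x$ is the only Kuhn-Tucker point in $B$ and the only minimizer of $f$ on $\Omega\cap B$. By regularity, we may also assume the following for $x\in B$. First, $\operatorname{dist}(x,\Omega)\le C\|c(x)\|$. Second, $r(x,\nu)\le M\|c(x)\|$ implies

$$\|\nu-\widehat\mu\|\le C\|x-\widehat x\|\le1.\tag{4.7}$$

By compactness there is $\kappa>0$ such that, for large $\rho$ and $\|\mu-\widehat\mu\|\le1$, we have $L>\widehat f+2\kappa$ on the shell $b/2\le\|x-\widehat x\|\le b$. A loop that starts within distance $b/2$ of $\widehat x$ with $L\le\widehat f+2\kappa$ has steps of length $O(\rho^{-1/2})$. It can therefore neither enter nor cross the shell. If it is infinite, it ends at $\widehat w$, by Lemma 2.2.

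Fix a large $\rho\ge2/\kappa$. Put $\Phi_k=\ell(w^k)+\alpha e_k$ for $k\ge0$, and $\Phi_{-1}=\ell(w^{-1})+\alpha V^2/\rho$, where $V$ belongs to the first loop. As $w^{-1}\to\widehat w$, we have $V\to0$ and $\Phi_{-1}\to\widehat f$. Take $w^{-1}$ close enough to $\widehat w$, so that in particular $\Phi_{-1}\le\widehat f+\kappa$. By induction, each finite loop stays in $B$, has $U\le2$ by (4.7), and satisfies, by (4.3),

$$\Phi_k+\alpha e_k\le\Phi_{k-1},\qquad L_{k+1}\le\Phi_k+2/\rho\le\widehat f+2\kappa.$$

Let $y^k\in\Omega$ be nearest to $x^k$. Then $y^k\in B$, and by (2.2),

$$f(y^k)=\ell(y^k,\mu^{k+1})\le\ell(w^k)+C\|c(x^k)\|^2.$$

For large $\rho$ it follows that

$$f(y^k)-\widehat f+\|c(x^k)\|^2\le\Phi_k-\widehat f\le\Phi_{-1}-\widehat f.$$

Together with (4.7) and the strictness of the minimum, this proves stability. Moreover $\sum e_k<\infty$, so the limit points are Kuhn-Tucker pairs. Hence $w^k\to\widehat w$.

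(ii) Fix $K\in(M,M^-)$. All constants below are independent of $\rho\ge1$. Let $\mathcal N$ be a closed ball about $\widehat w$, contained in $\operatorname{int}X\times\mathbb R^m$, that contains no other Kuhn-Tucker pair. Take it so small that (4.2) and $\|\nabla^2\ell-A\|\le\rho^{-2}$ hold on it.

Suppose that $k\ge0$ and $w^{k-1},w^k\in\mathcal N$. Put $d=w^k-w^{k-1}$, $G_k=\|\nabla\ell(w^k)\|$ and $G=G_k+G_{k-1}$. By (2.3) and (4.2),

$$\|x^k-x^{k-1}\|\le\rho\|c(x^k)\|/K+CG,\qquad\|d\|\le C\rho G.$$

Hence $\|Ad\|\le CG$. Since $A$ is symmetric, $|d^TAd|\le C\|Ad\|^2\le CG^2$. Taylor's formula at $w^k$ gives, for some constant $C_1$,

$$\begin{aligned}\ell(w^k)-\ell(w^{k-1})&\ge\rho\|c(x^k)\|^2-M\|c(x^k)\|\,\|x^k-x^{k-1}\|-CG^2\\&\ge(1-M/K)\rho\|c(x^k)\|^2-C_1(G_k^2+G_{k-1}^2).\end{aligned}$$

Let $\Psi=\ell-\widehat f-C_1\|\nabla\ell\|^2$. As $G_k\le(1+M)\|c(x^k)\|$, we obtain for large $\rho$

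$$\Psi(w^k)\ge\Psi(w^{k-1})+\|c(x^k)\|^2.$$

If the sequence stays in $\mathcal N$, then $G_k\to0$, so $w^k\to\widehat w$ and $\Psi(w^k)\to0$. This is impossible if $\Psi(w^{-1})>0$.

It remains to find such points near $\widehat w$. Take a nonzero $(v,\zeta)\in\ker A$ and feasible points $y_t=\widehat x+tv+o(t)$. Since $v^T\nabla^2_{xx}\ell(\widehat w)v=0$, we have $f(y_t)-\widehat f=o(t^2)$. Fix $a>0$ with $4a^2C_1<1$. In the manner of Ekeland's principle, let $x_t$ minimize

$$\sqrt{f(x)-\widehat f}+a\|x-y_t\|$$

over the feasible points in a small closed ball about $\widehat x$. Then $\|x_t-y_t\|=o(t)$, so $x_t\to\widehat x$, $x_t\ne\widehat x$ and $f(x_t)>\widehat f$ for small $t>0$. Let $\mu_t\to\widehat\mu$ be the least squares multiplier at $x_t$. Optimality of $x_t$ on the feasible manifold gives

$$\|\nabla\ell(x_t,\mu_t)\|\le2a\sqrt{f(x_t)-\widehat f}.$$

Thus $\Psi(x_t,\mu_t)>0$. □

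The following model problem shows that the failure can be global:

$$\text{minimize } \tfrac14x^4+xy\quad\text{subject to } y=0,\quad(x,y)\in[-\tfrac12,\tfrac12]\times[-1,1].\tag{4.8}$$

It satisfies (A1) and (A2), and its only Kuhn-Tucker pair is zero. The kernel of $A$ is spanned by $v=(1,0)$, $\zeta=-1$, so the threshold is $M=1$.

**Proposition 4.4.** *For problem (4.8), let $0\le M<1$ and $0<|\mu^0|\le1$. Let the iterates satisfy (1.2) and (2.3), with any inner solver and any bounded sequence of penalty parameters $\rho_k\ge4$. Then $y^k$ does not tend to zero.*

*Proof:* Write $(x,y)=(x^k,y^k)$, and suppose $0<|\mu^k|\le1$. At $y=\pm1$ the projected gradient has norm at least $5/2$. Hence $|y|<1$ and $|x+\mu^k+\rho_ky|\le M|y|$. This gives $|y|\le1/2$ and $|\mu^{k+1}|\le1$.

If $\mu^{k+1}=0$, then $|x|<1/2$, and (1.2) reads

$$M^2y^2\ge(x^3+y)^2+x^2=y^2+x^2(1+2xy+x^4)\ge y^2.$$

This forces $y=0$ and $\mu^k=0$, a contradiction. Thus $0<|\mu^k|\le1$ for all $k$.

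Suppose $y^k\to0$. Then all limit points are Kuhn-Tucker pairs, so $x^k\to0$ and $\mu^k\to0$. For large $k$ we have $|x^3+y|\le M|y|$ and $|x+\mu^{k+1}|\le M|y|$. These inequalities imply $xy<0$, $y=O(|x|^3)$ and $\mu^{k+1}=-x(1+o(1))$. Therefore

$$|\mu^k|=|\mu^{k+1}-\rho_ky|<|\mu^{k+1}|,$$

which contradicts $\mu^k\to0$. □

The proposition includes exact solution of the auxiliary problems. It also shows that the lower bound on $M$ in Theorem 2.3 cannot be removed.

## 5 Conclusions

Adaptive precision control is enough to stabilize the classical method of multipliers on nonconvex problems. Under (A1) and (A2), and with an admissible inner solver, it gives bounded penalty parameters, bounded multipliers and $O(\varepsilon^{-2})$ inner steps, without second order conditions. At degenerate minimizers, solving the auxiliary problems too precisely can destroy convergence, and a larger fixed penalty does not repair it.

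The constants in Sections 2 and 3 come from compactness arguments and depend on the problem, so no bound independent of the dimension is claimed. The threshold in Section 4 is exact at a regular isolated interior minimizer with a one-dimensional kernel. For larger kernels, the range $M^-\le M\le M^+$ is not decided here.
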